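# Nonlinear cuts for mixed 0-1 conic programming and Frege proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lift-and-project cuts that are linear matrix inequalities (LMIs) in the original variables. Each cut comes from the disjunction on one binary variable and is certified by a matrix version of the usual dual multipliers. On 0-1 programs that encode CNF formulas, these cuts polynomially simulate Frege proofs, and Frege proofs simulate them with quasi-polynomial overhead. For bounded mixed 0-1 conic programs, consider any branch-and-bound tree with split disjunctions on the binary variables and rational certificates at its leaves. We convert it in polynomial time into a sequence of LMI cuts that proves the same bound up to any $\delta>0$. We also separate convex quadratic cuts from linear cuts. For each fixed level of the standard hierarchies, we give 0-1 programs with $R$ constraints that are refuted by $O(R)$ convex quadratic disjunctive cuts, but need $2^{R^{\Omega(1)}}$ cuts if only linear Gomory, split and hierarchy cuts are used. The results concern the existence of short derivations, and we do not give a rule for selecting cuts.

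## 1 Introduction

We consider mixed 0-1 conic programs (MCPs) of the form

$$
\begin{array}{rl}\text{minimize}& c^Tx,\\ \text{subject to}& A(x)=A_0+\sum_{i=1}^n x_iA_i\succeq 0,\\ & x_j\in\{0,1\},\quad j=1,\dots,p,\end{array}\tag{1}
$$

where the $A_i$ are rational symmetric matrices and $p\ge1$. A symmetric matrix that is affine in $x$ is called a *pencil*. Linear and second-order cone constraints can be written as diagonal blocks of $A$. We assume that all variables are bounded, and scaled so that $1$, $x_i$ and $1-x_i$, $i\le n$, are diagonal blocks of $A$. We write $\mathcal C$ for the continuous relaxation and $\mathcal N_k(\mathcal C)$ for the convex hull of $\mathcal C\cap\{x_k\in\{0,1\}\}$.

On 0-1 points, one small LMI can express a global combinatorial condition.

**Example 1:** Let $x$ be indexed by the edges of a graph with $N$ vertices. The condition

$$\sum_{ij}x_{ij}(u_i-u_j)^2-\tfrac1N(u_s-u_t)^2\ge0\quad\text{for all }u\in\mathbf R^N$$

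is an LMI of order $N$. A 0-1 vector satisfies it exactly when its edges connect $s$ to $t$. Indicator vectors $u$ give all the $s$–$t$ cut inequalities, with right-hand side $1/N$ in place of $1$. ■

Çezik and Iyengar [7] used this effect to obtain the subtour elimination inequalities by rounding a single LMI. They also extended lift-and-project cuts [3] to MCPs and proposed adding convex quadratic cuts, as did Stubbs and Mehrotra [26]. They judged cuts by the progress made per cut, and they expected branching to remain necessary. Many families of nonlinear cuts have been developed since; see, for example, [2, 21]. A convex cut is only a bundle of linear cuts, so it is natural to ask how much it can save.

Much is known about linear cuts. Exponential lower bounds hold for Gomory cuts [22], for their combination with lift-and-project cuts [10], and, by recent work of Sheshadri [25], for semidefinite Lovász–Schrijver cuts. Trees with general disjunctions [4] can be simulated by Gomory cuts in quasi-polynomial size when their coefficients are small [11]. Frege systems, the textbook propositional calculi [9], simulate these pure 0-1 methods, and no superpolynomial lower bound is known for them.

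We show that the simplest disjunction, $x_k=0$ or $x_k=1$, reaches the strength of Frege when the cut may be an LMI. No variables are added, and every cut is valid for $\mathcal N_k$ of the current relaxation. We prove three results.

1. For bounded MCPs, LMI cuts replace branching on arbitrary splits of the binary variables. The overhead is polynomial, and the bound is weakened by an arbitrarily small $\delta>0$ (Theorem 2).
2. On CNF formulas, LMI cuts and Frege proofs are equivalent up to quasi-polynomial factors. The simulation of Frege is polynomial (Theorem 3).
3. Convex quadratic disjunctive cuts can be exponentially fewer than linear cuts from any fixed level of the Sherali–Adams or Lasserre hierarchy (Theorem 4).

Our multipliers are the completely positive maps used to certify containment of spectrahedra in [14, 17]. The idea of expressing Frege proofs by noncommutative formulas with explicit commutators is due to Tzameret [27] and Li, Tzameret and Wang [19]. The main new step is Theorem 1, which turns such an identity, of any degree, into inequalities that are affine in $x$. It uses quadratic forms like the one in Example 1.

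Section 2 defines LMI cuts, and Section 3 proves Theorem 1. Section 4 applies it to trees and to Frege proofs. Section 5 treats convex quadratic cuts, and Section 6 lists some consequences and open questions.

## 2 LMI cuts

Let $k\le p$. A pencil $B$ is an *LMI cut for $A$ from $x_k$* if, for $b=0$ and for $b=1$,

$$B(x)=\sum_j\lambda^b_j\,(V^b_j)^TA(x)V^b_j+(x_k-b)\,\Gamma^b,\tag{2}$$

where $\lambda_j^b\ge0$, the $V_j^b$ are rectangular matrices, and $\Gamma^b$ is symmetric. Then $B(x)\succeq0$ on both faces $\mathcal C\cap\{x_k=b\}$, and hence on $\mathcal N_k(\mathcal C)$. When $B$ has order one, (2) is the usual description of lift-and-project cuts [7, Lemma 4(ii)].

A *derivation* is a sequence of rational LMI cuts, each appended to $A$ as a diagonal block before the next is taken. Its *size* is the total bit length of the pencils and multipliers, so it can be checked in polynomial time. It *derives* $f\ge0$ if its last cut is the affine function $f$. It is a *refutation* if $f$ is a negative constant.

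We identify a pencil $B$ with the *form* $u^TB(x)u$. A form is *elementary* if it equals $\sum_\sigma\sigma(x)\,u^TQ_\sigma u$, where $Q_\sigma\succeq0$ and $\sigma$ ranges over $1$, $x_i$ and $1-x_i$. We write $q\trianglelefteq q'$ if $q'-q$ is elementary. An $LDL^T$ factorization of each $Q_\sigma$ writes an elementary form in the shape of the sum in (2). Two pencils that agree on the face $x_k=b$ differ by a term $(x_k-b)\Gamma$. We therefore have the following rule.

> Let $q$ be an earlier cut. A form $q'$ is a cut from $x_k$ if, for each $b$, there is a linear map $V^b$ such that $q(V^bu;x)\trianglelefteq q'(u;x)$ on the face $x_k=b$.

**Example 2:** Consider the form

$$f(x)u_0^2+M\big[x_k(u_1-u_0)^2+(1-x_k)u_1^2\big],\qquad M>0.$$

Minimizing over $u_1$ shows that its LMI says $f(x)+Mx_k(1-x_k)\ge0$. On the face $x_k=b$, the substitution $u_1=bu_0$ removes the bracket. Thus $f\ge0$ follows by one cut. ■

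## 3 Cuts from sum-of-squares certificates

Let $\mathcal A$ be the algebra of rational polynomials in noncommuting letters $X_1,\dots,X_p$. Let $v^*$ be $v$ with every word reversed; for vectors, $*$ also transposes. For an affine function or pencil $g$, we obtain $g(X)$ by writing $X_i$ for $x_i$, $i\le p$. The continuous variables remain commuting scalars, and $\zeta$ always denotes one of $1,x_{p+1},\dots,x_n$.

A *relator* is a polynomial $X_k^2-X_k$ or $X_kX_i-X_iX_k$ with $i\ne k$. A *formula* $F$ is an expression built from letters and rational constants by sums and products, and $|F|$ is its length.

A *certificate* for an affine function $f$ is an identity

$$f(X)=\sum_j\lambda_j\,w_j^*A(X)w_j+\sum_j\zeta_j\,a_jr_ja_j',\tag{3}$$

where $\lambda_j\ge0$, the $r_j$ are relators, the $w_j$ are vectors over $\mathcal A$, and $a_j,a_j'\in\mathcal A$. Its size is the bit length of $A$, $f$ and the right-hand side, with all polynomials written as formulas. There is no restriction on the degree.

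**Theorem 1** *Given a certificate for $f$ and a rational $\delta>0$, one can construct in polynomial time a derivation of $f+\delta\ge0$ by LMI cuts. The number of cuts and their orders do not depend on $\delta$.*

A cut cannot contain the polynomials $w_j(x)$, because it must be affine in $x$. We instead let the coordinates of $u$ stand for the values of these polynomials, and we penalize wrong values. The following lemma provides the coordinates. It is close to the identity test of Raz and Shpilka [23].

**Lemma 1** *Given a list of formulas, one can construct in polynomial time linearly independent polynomials*

$$g_0=1,\qquad g_j=X_{i_j}h_j,\quad h_j\in\operatorname{span}(g_0,\dots,g_{j-1}),\quad j=1,\dots,T,$$

*whose span $\mathcal V$ contains the listed polynomials. The listed polynomials and the $h_j$ have coordinates of polynomial bit length. If $X_iv\in\mathcal V$, then $v$ is a linear combination of the $h_j$ with $i_j=i$.*

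**Proof:** Suppose $v$ is in the current span. We bring $Fv$ into the span by recursion on $F$. A constant needs no action. For $F=X_i$, append $X_iv$ unless it is already in the span. For $F=G+H$, treat $Gv$ and $Hv$. For $F=GH$, treat $Hv$ and then $G(Hv)$. Starting from $v=1$, this appends at most $|F|$ polynomials.

If $X_iv=c_0+\sum_jc_jX_{i_j}h_j$, comparing the words that begin with $X_i$ gives $v=\sum_{i_j=i}c_jh_j$. This proves the last claim. It also reduces each membership test to linear algebra on known coordinates.

Every polynomial met in the recursion has a formula of polynomial size, so its coefficients have polynomial bit length. Its coordinates solve a nonsingular system formed from the coefficients of at most $T+1$ words. Cramer's rule bounds their length. ■

**Proof of Theorem 1:** Below, $M$ denotes a sufficiently large number of polynomial bit length, which may change from line to line.

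*Step 1: expanding the certificate.* For a linear functional $u$ on $\mathcal A$, write $\langle v\rangle=u(v)$ and $u_0=\langle1\rangle$. Consider expressions of three types:

$$
\begin{array}{ll}
\text{(I)}&\zeta\big(\langle X_kv\rangle\langle w\rangle-\langle v\rangle\langle X_kw\rangle\big),\\
\text{(II)}&\big(\langle X_kv\rangle-x_k\langle v\rangle\big)\langle w\rangle,\\
\text{(III)}&\zeta\langle rv\rangle\langle w\rangle,\quad r\text{ a relator that contains }X_k.
\end{array}
$$

Each is quadratic in $u$ and affine in $x$. We call $k$ its *index*.

For any formula $F$, the expression $\zeta(\langle F^*v\rangle\langle w\rangle-\langle v\rangle\langle Fw\rangle)$ is a linear combination of at most $|F|$ expressions of type (I). This follows by induction on $F$; for $F=GH$, add and subtract $\zeta\langle G^*v\rangle\langle Hw\rangle$. The new arguments are $v$ and $w$ multiplied by subformulas of $F^*$ and $F$, so they have polynomial size. In particular, $\zeta u_0\langle Fw\rangle$ equals $\zeta\langle F^*\rangle\langle w\rangle$ up to expressions of type (I).

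Apply $u$ to (3) and multiply by $u_0$. Up to expressions of types (I) and (II), the terms change as follows.

- The left-hand side becomes $f(x)u_0^2$.
- A term $\zeta v^*w$ of the first sum becomes $\zeta\langle v\rangle\langle w\rangle$.
- A term $v^*X_kw$ of the first sum becomes $x_k\langle v\rangle\langle w\rangle$.
- A term $\zeta ara'$ becomes $\zeta\langle a^*\rangle\langle ra'\rangle$, which has type (III).

Hence

$$f(x)u_0^2=q_0+E_1+\dots+E_p,\qquad q_0=\sum_j\lambda_j\langle w_j\rangle^TA(x)\langle w_j\rangle,\tag{4}$$

where $E_k$ is a linear combination of polynomially many expressions (I)–(III) of index $k$.

Apply Lemma 1 to the entries of the $w_j$, to all $v$ and $w$ in these expressions, and to their left multiples by one or two letters. Then (4) is an identity between forms in the variables $u_j=\langle g_j\rangle$, $j=0,\dots,T$.

*Step 2: the penalty.* Define

$$P_t=\sum_{j=1}^t\Big[x_{i_j}\big(u_j-\langle h_j\rangle\big)^2+(1-x_{i_j})\,u_j^2\Big],\qquad P=P_T.$$

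Let $R_{i,b}$ be the space of linear forms $\langle(X_i-b)v\rangle$ with $X_iv\in\mathcal V$. By Lemma 1, it is spanned by the forms $u_j-b\langle h_j\rangle$ with $i_j=i$. All linear forms used below have coefficients of polynomial bit length. The Cauchy–Schwarz inequality therefore gives

$$x_i\ell^2\trianglelefteq MP\quad(\ell\in R_{i,1}),\qquad(1-x_i)\ell^2\trianglelefteq MP\quad(\ell\in R_{i,0}).\tag{5}$$

Writing $u_j^2=x_{i_j}u_j^2+(1-x_{i_j})u_j^2$ gives $u_j^2\trianglelefteq2P+2\langle h_j\rangle^2$. Since $\langle h_j\rangle$ involves only $u_0,\dots,u_{j-1}$, induction on $j$ yields

$$\ell^2\trianglelefteq M(u_0^2+P)\qquad\text{for every linear form }\ell.\tag{6}$$

The constant in (6) is bounded by a product of $T+1$ numbers of polynomial bit length, as required.

*Step 3: removing the errors $E_k$.* Fix a face $x_k=b$. Call a linear form $\ell$ *small* if $\ell^2\trianglelefteq MP$ on this face. By (5), the members of $R_{k,b}$ are small.

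We claim that, on the face, $E_k$ is a sum of polynomially many terms $\zeta\ell\ell'$ with $\ell$ small. For type (II) this is immediate. For type (I), replace $X_k$ by $X_k-b$ in both places, which does not change the expression. For type (III) with $r=X_k^2-X_k$, use $r=(X_k-b)(X_k+b-1)$. Finally, for $r=X_kX_i-X_iX_k$ we have

$$r=(X_k-b)(X_i-c)-(X_i-c)(X_k-b)\qquad\text{for both }c=0\text{ and }c=1.$$

So $\ell=\langle rv\rangle$ lies in $R_{k,b}+R_{i,1}$ and also in $R_{k,b}+R_{i,0}$. By (5), on the face, $x_i\ell^2\trianglelefteq MP$ and $(1-x_i)\ell^2\trianglelefteq MP$. Adding these shows that $\ell$ is small, which proves the claim.

For $\tau>0$,

$$0\trianglelefteq\frac{\zeta(\tau\ell+\ell')^2}{2\tau}\trianglelefteq\zeta\ell\ell'+\frac\tau2\ell^2+\frac1{2\tau}\ell'^2 .$$

Use smallness for $\ell$ and (6) for $\ell'$, choose $\tau$ large, and sum over the terms of $E_k$. This shows that $E_k+(\delta/p)u_0^2+MP$ is elementary on both faces of $x_k$.

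The form $q_0$ is a cut, directly from (2). By the rule of Section 2,

$$q_k=q_{k-1}+E_k+(\delta/p)u_0^2+MP$$

is a cut from $x_k$ for $k=1,\dots,p$. By (4), $q_p=(f+\delta)u_0^2+M'P$ for some $M'$.

*Step 4: removing the penalty.* Suppose $(f+\delta)u_0^2+M'P_t$ has been derived. On the face $x_{i_t}=b$, substitute $u_t=b\langle h_t\rangle$. The last term of $P_t$ vanishes, and the other terms do not contain $u_t$. So $(f+\delta)u_0^2+M'P_{t-1}$ is a cut from $x_{i_t}$. After $T$ such cuts only $(f+\delta)u_0^2$ remains.

In total there are $1+p+T$ cuts, each of order at most $T+1$. ■

## 4 Branch-and-cut trees and Frege proofs

### 4.1 Boolean formulas

We read a Boolean formula in $x_1,\dots,x_p$ as an element of $\mathcal A$ by setting $\neg\varphi=1-\varphi$ and $\varphi\wedge\psi=\varphi\psi$. The other connectives are expressed through these two.

All formulas in this section have polynomial size. We write $g\equiv g'$ if $g-g'$ is a sum of polynomially many terms $\zeta ara'$ of polynomial size, with $r$ a relator. We may add polynomially many such relations, and we may multiply each on either side by a formula.

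**Lemma 2**

*(i) For all formulas $F,G$, we have $FG\equiv GF$ and $F^*\equiv F$.*

*(ii) For every Boolean formula $\varphi$, we have $\varphi^2\equiv\varphi$.*

*(iii) If a fixed polynomial $G$ vanishes on $\{0,1\}^t$, then $G(\varphi_1,\dots,\varphi_t)\equiv0$ for all Boolean formulas $\varphi_i$.*

**Proof:** Write $[F,G]=FG-GF$. The rule $[FG,H]=F[G,H]+[F,H]G$, and the corresponding rule in the second argument, expand $[F,G]$ into at most one term for each pair of leaves. The other claims in (i) and (ii) follow by induction from

$$
\begin{aligned}
(GH)^*-GH&=(H^*-H)G^*+H(G^*-G)+[H,G],\\
(\varphi\psi)^2-\varphi\psi&=\varphi[\psi,\varphi]\psi+(\varphi^2-\varphi)\psi^2+\varphi(\psi^2-\psi).
\end{aligned}
$$

Sums and negations are immediate. In each case the number of terms is at most quadratic, and the multipliers have linear size.

For (iii), sorting each word and deleting repeated letters reduces $G$, modulo relators, to a multilinear polynomial. This polynomial is zero because it vanishes on $\{0,1\}^t$. Now substitute the $\varphi_i$ and apply (i) and (ii). ■

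Call $g$ *certified* if $g\equiv\sum_j\lambda_jw_j^*A(X)w_j$, with $\lambda_j\ge0$ and a sum of polynomial size. Nonnegative combinations of certified expressions are certified. If $g$ is certified, then so is $w^*gw$ for every formula $w$. For Boolean $\varphi$, Lemma 2 gives $\varphi g\equiv\varphi^*g\varphi$, so $\varphi g$ is certified too. In particular, every Boolean formula is certified, because $1$ is a block of $A$.

**Lemma 3** *For each affine function $h$ of $x_1,\dots,x_p$ with integer coefficients, there is a Boolean formula $\theta$ of polynomial size such that $\theta h$ and $(1-\theta)(-1-h)$ are certified.*

**Proof:** Let $2^L$ exceed the sum of the absolute values of the coefficients of $h$, including the constant. Then $h+2^L$ is a nonnegative integer combination of literals and $1$. View each summand as a binary number whose bits are literals or constants.

As in [6], reduce these numbers to two by $O(\log p)$ layers of carry-save adders. Add the last two with the carry rule $c'=(a\wedge b)\vee((a\vee b)\wedge c)$. This rule uses the previous carry only once, so all bits have formulas of polynomial size. No bit is discarded.

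By Lemma 2(iii), each adder, with sum bit $s$, satisfies $a+b+c\equiv s+2c'$. Summing over the adders with their place values gives

$$h+2^L\equiv\sum_{j=0}^J2^j\beta_j$$

for Boolean formulas $\beta_j$, where we may assume $J\ge L$.

Let $\theta_j=\beta_j\vee\dots\vee\beta_J$ and $\theta=\theta_L$. Since $\beta_j+\theta_{j+1}-\theta_j=\beta_j\theta_{j+1}$, the expression $\sum_{j\ge L}\beta_j-\theta$ is certified. Hence so is

$$h+2^L(1-\theta)\equiv\sum_{j<L}2^j\beta_j+\sum_{j\ge L}(2^j-2^L)\beta_j+2^L\Big(\sum_{j\ge L}\beta_j-\theta\Big).$$

Multiplying by $\theta$ proves the first claim. For the second, multiply

$$-1-h+\sum_{j\ge L}2^j\beta_j\equiv\sum_{j<L}2^j(1-\beta_j)$$

by $1-\theta$, and use $(1-\theta)\beta_j\equiv0$ for $j\ge L$. ■

### 4.2 Removing branching

A *tree for $f\ge0$* is a binary tree of the following kind. Each internal node has an affine function $h$ of $x_1,\dots,x_p$ with integer coefficients, and its two children add the constraints $h\ge0$ and $-1-h\ge0$. For a leaf $\nu$, let $A_\nu$ be $A$ with the constraints on the path to $\nu$ appended. The leaf carries a rational identity

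$$g_\nu(x)=\sum_j\lambda_j\,w_j(x)^TA_\nu(x)w_j(x)\qquad\text{on }\{0,1\}^p\times\mathbf R^{n-p}.\tag{7}$$

Here $g_\nu$ is $f$ or $-1$, $\lambda_j\ge0$, and the $w_j$ are vectors of multilinear polynomials in $x_1,\dots,x_p$, written as sums of monomials. The size of the tree is the bit length of all these data.

Constant $w_j$ give the conic dual solutions of ordinary branch-and-bound. Nonconstant $w_j$ give Sherali–Adams and Lasserre bounds in the binary variables.

When $p=n$, such trees also cover cuts added at nodes. Scale the cut $h\ge0$ to integer coefficients and branch on $h$. For a Gomory or hierarchy cut, the multipliers of the cut close the child $-1-h\ge0$. For a split cut, one further branching closes it.

**Theorem 2** *Given a tree for $f\ge0$ and a rational $\delta>0$, one can construct in polynomial time a derivation of $f+\delta\ge0$ by LMI cuts.*

**Proof:** Take a formula $\theta$ from Lemma 3 at each internal node. Let $e_\nu$ be the product, along the path to $\nu$, of the factors $\theta$ or $1-\theta$ for the branches taken. Then $\sum_\nu e_\nu=1$. By Lemmas 2 and 3, $e_\nu h'$ is certified for each branching constraint $h'\ge0$ on the path.

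Sorting words and deleting repeated letters turns (7) into $g_\nu(X)\equiv\sum_j\lambda_jw_j^*A_\nu(X)w_j$. Multiply by $e_\nu$. The terms from $A$ are certified. A term from a branching constraint is $e_\nu w^*h'w\equiv w^*(e_\nu h')w$, which is also certified. So $e_\nu g_\nu$ is certified.

For large $M$, the function $f+M$ is a nonnegative combination of the blocks $1$, $x_i$ and $1-x_i$. Thus, if $g_\nu=-1$, then $e_\nu f=e_\nu(f+M)+Me_\nu g_\nu$ is certified as well. Summing over the leaves gives a certificate for $f$, and Theorem 1 applies. ■

Taking $\delta=1/2$ loses nothing for proofs of infeasibility. The same holds when $f$ is integer-valued on feasible points, since one rounding then recovers $f\ge0$.

### 4.3 Equivalence with Frege

A Frege system has finitely many axiom schemes and the rule modus ponens. All Frege systems polynomially simulate one another, and proofs can be made tree-like at polynomial cost [9, 18].

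For a CNF formula $\Phi=C_1\wedge\dots\wedge C_t$, the associated program has $p=n$ and a diagonal pencil. Its entries are $1$, the bounds, and the functions $a_j(x)=\sum_{l\in C_j}l-1$, where a literal $l$ is $x_i$ or $1-x_i$.

**Theorem 3** *Let $\Phi$ be a CNF formula.*

*(i) A Frege proof of $\neg\Phi$ can be converted in polynomial time into a refutation of the associated program by LMI cuts.*

*(ii) If the program has a refutation by LMI cuts of size $s$, then $\neg\Phi$ has a Frege proof of size $2^{O(\log^2s)}$.*

**Proof of (i):** The first part of the argument follows [19]. Take a tree-like proof. We show that $1-\psi\equiv0$ for each line $\psi$. For axioms this is Lemma 2(iii). For modus ponens, we have $1-(\varphi\to\psi)=\varphi(1-\psi)$, and so

$$1-\psi=(1-\varphi)(1-\psi)+\big(1-(\varphi\to\psi)\big).$$

At each step the numbers of terms add, and the multipliers grow by $O(|\psi|)$. The total size is polynomial because the proof is a tree. The last line gives $C_1\cdots C_t\equiv0$.

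Put $e_j=C_1\cdots C_{j-1}(1-C_j)$. Then $\sum_je_j=1-C_1\cdots C_t\equiv1$. Also $e_jl\equiv0$ for each $l\in C_j$, so $e_ja_j\equiv-e_j$. Therefore $-1\equiv\sum_je_ja_j$ is certified. Apply Theorem 1 with $\delta=1/2$. ■

For (ii) we prove the soundness of LMI cuts in the bounded arithmetic theory $\mathbf{VNC}^2$. We use three known facts [8, 28].

- The theory defines the $\mathbf{NC}^2$ functions, including integer matrix powers, and has induction for $\mathbf{NC}^2$ predicates. It proves the ordered ring laws for integers and the usual laws of finite sums and matrix products.
- It proves the Cayley–Hamilton theorem over the integers (Tzameret and Cook [28]). Thus it defines, for each integer matrix $Y$, a monic polynomial $\chi$, and proves $\chi(Y)=0$.
- Its universal theorems with only bounded number quantifiers inside translate into polynomial-size proofs whose lines are circuits of depth $O(\log^2s)$. Unfolding the circuits gives Frege proofs of size $2^{O(\log^2s)}$.

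**Lemma 4** *There is an $\mathbf{NC}^2$ predicate $\mathrm{Pos}$ on symmetric integer matrices for which $\mathbf{VNC}^2$ proves the following. If $\mathrm{Pos}(Y)$ holds, then $u^TYu\ge0$ for all integer vectors $u$. If it fails, then $u^TYu\le0$ for some integer vector $u\ne0$.*

**Proof:** For any square $Y$ we first compute either a nonzero kernel vector, or a matrix $W$ and an integer $d\neq0$ with $YW=dI$. Write $\chi(z)=z^j\psi(z)$ with $\psi(0)\ne0$. If $\psi(Y)=0$, separating the constant term gives $W$ and $d$. Otherwise take the last $i<j$ with $Y^i\psi(Y)\ne0$. A nonzero column of this matrix lies in the kernel of $Y$.

Now let $Y$ be symmetric, and apply this procedure to its leading $k\times k$ block. Let $z_k$ be the kernel vector or the last column of $W$, padded with zeros. Then $z_k\ne0$, it is supported on the first $k$ coordinates, and $(Yz_k)_i=0$ for $i<k$. Define $\mathrm{Pos}(Y)$ to mean that $z_k^TYz_k>0$ for all $k$. The second claim is then immediate.

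Suppose $\mathrm{Pos}(Y)$ holds. Since $z_k^TYz_k=(z_k)_k(Yz_k)_k$, the triangular matrix $Z$ with columns $z_k$ has nonzero diagonal. Moreover, $Z^TYZ$ is diagonal with positive diagonal entries. Looking at the last nonzero coordinate of a vector shows that $Z$ has no nonzero kernel vector. So $ZW=dI$ for some $W$ and $d\ne0$, and

$$d^2u^TYu=(Wu)^T(Z^TYZ)(Wu)\ge0.\qquad■$$

**Proof of Theorem 3(ii):** Clear the denominators of the refutation in advance, at polynomial cost. Now argue in $\mathbf{VNC}^2$, and suppose that $x\in\{0,1\}^n$ satisfies $\Phi$.

Let $S_t$, $t=0,\dots,T$, be the value at $x$ of the whole pencil after $t$ cuts, scaled to be integral. The matrix $S_0$ is diagonal and nonnegative. By the choice of scale, $S_T$ has a diagonal entry at most $-2$. Use (2) with $b=x_k$, together with one term that copies the old blocks. This gives

$$D\,S_t=\sum_j\lambda_jW_j^TS_{t-1}W_j,$$

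with integers $D\ge1$ and $\lambda_j\ge0$, and integer matrices $W_j$ that depend on $t$ and $b$. Let $\Lambda$ be a power of two that exceeds $\sum_j\lambda_j\|W_j\|_F^2$ for all $t$ and $b$. Put $G_t=\Lambda^{T-t}S_t+I$.

We prove $\mathrm{Pos}(G_t)$ by induction on $t$. It holds for $t=0$ by Lemma 4. If it holds for $t-1$, then for every $u\ne0$,

$$D\Lambda^{T-t+1}\,u^TS_tu\ \ge\ -\sum_j\lambda_j\|W_ju\|^2\ >\ -D\Lambda\|u\|^2 .$$

The first inequality uses Lemma 4 for $G_{t-1}$. The second is Cauchy–Schwarz, which follows from Lagrange's identity. Thus $u^TG_tu>0$ for all $u\ne0$, and $\mathrm{Pos}(G_t)$ follows from Lemma 4. But $G_T$ has a negative diagonal entry, a contradiction.

The theory therefore proves that no assignment satisfies a CNF formula that has a correct refutation. Correctness involves only integer sums and products. We include the record of this check as a free variable, so that the statement has the required universal form. Translate the proof, and substitute the bits of $\Phi$, of the refutation and of its check. The hypotheses evaluate to true, and what remains is a proof of $\neg\Phi$. ■

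## 5 Convex quadratic cuts

In this section $p=n$, and the constraints are quadratic inequalities $q_j\le0$. They include $x_i^2-x_i\le0$, which restate the bounds. We call $q\le0$ a *quadratic cut from $x_k$* if, for $b=0$ and $b=1$, there are $\lambda_j^b\ge0$ such that

$$\sum_j\lambda_j^bq_j-q\ \ge0\qquad\text{on the hyperplane }x_k=b.$$

This is a semidefinite condition on the coefficients of $q$ and the multipliers. A convex $q$ obtained in this way is valid for $\mathcal N_k(\mathcal C)$. The rule differs from that of [7, Lemma 4(iii)], which projects linear inequalities of a semidefinite lifting. Our separation is for the rule just stated.

Call a linear cut *$d$-local* if it holds at all 0-1 points that satisfy some $(n+1)^d$ of the current linear constraints. Gomory and split cuts are $2$-local, by Carathéodory's theorem.

Linear cuts from a Lovász–Schrijver, Sherali–Adams or Lasserre relaxation in monomials of degree at most $d$ are $d$-local. Indeed, such a relaxation is an intersection of convex sets in a space of dimension less than $(n+1)^d$, and each set depends on at most one constraint. The intersection misses the halfspace where the cut is violated. Helly's theorem then selects the required constraints.

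Fix $d\ge2$ and put $K=3d$. For large $H$, take $N=(K-1)H+1$ groups of $m=H^{12}$ items each, and $H$ colors. The variable $x_v$ selects item $v$, and $y_{vc}$ gives it color $c$. The constraints are

$$
\begin{array}{ll}
\sum_{v\in\text{group }i}x_v\ge1,& i=1,\dots,N,\\
\sum_cy_{vc}\ge1,&\text{for each item }v,\\
\sum_{v\in S}(x_v+y_{vc})\le2K-1,&\text{for each color }c\text{ and each set }S\text{ of }K\text{ items}.
\end{array}\tag{8}
$$

There are $R=\Theta(H^{13K+1})$ constraints and $n=O(H^{14})$ variables.

**Theorem 4** *Fix $d\ge2$ and let $H$ be sufficiently large.*

*(i) Program (8) has a refutation by $O(R)$ convex quadratic cuts, of polynomial total bit length.*

*(ii) Every refutation of (8) by $d$-local linear cuts has more than $2^H$ cuts. If branching on variables is allowed, the number of cuts plus the number of nodes exceeds $2^H$.*

### 5.1 The short refutation

The next lemma applies the diagonal convexification of Hammer and Rubin [13] to a whole derivation. It lets us reason with nonconvex polynomials, as in the proof systems of [12].

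**Lemma 5** *Suppose the initial constraints are convex. A refutation by $T$ quadratic cuts yields one by $T+n$ convex quadratic cuts, with a polynomial increase in bit length.*

**Proof:** Let $e(x)=\sum_i(x_i^2-x_i)$. Replace each cut $q_t$, in order, by $q_t+\mu_te$, and put $\mu_j=0$ for the initial constraints. Choose the integer $\mu_t$ so that the new cut is convex and $\mu_t\ge\sum_j\lambda_j^b\mu_j$ for both $b$. The old multipliers still work if we add $\mu_t-\sum_j\lambda_j^b\mu_j$ times the inequality $e\le0$.

The last cut is now $1+\mu e\le0$. The disjunction on $x_i$ removes the $i$-th term of $e$, so $n$ more cuts give $1\le0$. ■

**Proof of Theorem 4(i):** Number the items $1,\dots,V$ and put $B=V+1$. Fix a color and write $y_v$ for $y_{vc}$. For $S\subseteq\{t+1,\dots,V\}$ with $|S|\le K$, define

$$q_{t,S}=\sum_{v\le t}x_vy_v+|S|-K+1-B\sum_{v\in S}(2-x_v-y_v).$$

The disjunction on $x_v$ gives $x_vy_v\le1$. These inequalities and (8) give $q_{t,S}\le0$ when $|S|=K$. The bounds give $q_{0,S}\le0$ when $|S|<K$.

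Now let $t\ge1$ and $|S|<K$, and put $q=q_{t-1,S}$. From $q\le0$ and $q_{t-1,S\cup\{t\}}\le0$, the disjunction on $y_t$ gives

$$q+y_t-B(1-x_t)\le0.$$

The disjunction on $x_t$ then gives $q+x_ty_t\le0$, which is $q_{t,S}\le0$. After $O(V^K)$ cuts we reach $\sum_vx_vy_{vc}\le K-1$.

Do this for each color. Also derive $x_v(1-\sum_cy_{vc})\le0$ from the disjunction on $x_v$. Adding all these inequalities gives $\sum_vx_v\le(K-1)H=N-1$, which contradicts the first line of (8). Now apply Lemma 5. ■

### 5.2 The lower bound for linear cuts

We use the approximation method of Razborov [24], in the real-valued form of [22], for inferences with many premises as in [16]. Spread families come from [1], and their use to realize all color patterns comes from [20]. Sheshadri [25] attaches scores to partial selections in his lower bound for Lovász–Schrijver cuts. We need a bound for every fixed $d$ on the particular program (8), so we give a full proof.

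A *selection* is a set of items with at most one item from each group. It is *full* if it meets every group. We identify full selections $x$ and colorings $y$ with their incidence vectors. A coloring is *proper* on a set if no $K$ items of the set share a color.

Put $\kappa=H^4$. A *flower with kernel $T$* is a nonempty family $\mathcal F$ of selections with two properties. Its members strictly contain $T$ and all meet the same groups. Also, for each $T'\supseteq T$, at most a fraction $\kappa^{-|T'\setminus T|}$ of the members contain $T'$.

A coloring is *generic* for $\mathcal F$ if every assignment of colors to the groups met outside $T$ is realized by some member.

**Lemma 6**

*(i) Let $\mathcal G$ be a nonempty family of selections that contain $I$ and meet the same groups. Write $\mathcal G_T$ for the members that contain $T$. Choose $T\supseteq I$ maximal with $|\mathcal G_T|\ge\kappa^{-|T\setminus I|}|\mathcal G|$. Then $T\in\mathcal G$, or $\mathcal G_T$ is a flower with kernel $T$.*

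*(ii) A uniformly random coloring is generic for a given flower with probability $1-e^{-\Omega(H^2)}$.*

**Proof:** Part (i) follows from the maximality of $T$.

For (ii), fix colors for the $j\le N$ groups met outside $T$. The expected number of members that realize them is $\mu=|\mathcal F|H^{-j}$. Let $\Delta$ be the sum of the joint probabilities over ordered pairs of members, equal or not, that share an item outside $T$. The flower condition gives

$$\Delta\le\mu^2\big((1+H/\kappa)^j-1\big)\le2\mu^2NH/\kappa.$$

By Janson's inequality [15], no member realizes the colors with probability at most $e^{-\mu^2/(2\Delta)}=e^{-\Omega(H^2)}$. Take a union bound over the at most $H^N$ assignments. ■

**Proof of Theorem 4(ii):** Branching on variables reduces to the case without branching, as in [10]. Add to each inequality at a node a large multiple of the number of violated fixings. Each cut then follows, on all 0-1 points, from its modified premises. The modified contradiction at an internal node follows from those at its two children.

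So suppose there is a list of at most $2^{H+1}$ inequalities that ends with $-1\ge0$. Each is a constraint or a bound, or follows on 0-1 points from at most $k=(n+1)^d\le H^{5K}$ earlier ones.

We process the list in order and discard some full selections and colorings along the way. Those not yet discarded are *surviving*. For each inequality $\alpha(x)+\beta(y)\ge0$ we establish the following property.

> (A) Every surviving $x$ has a subset $T(x)$, with $|T(x)|\le H/2$, such that $(x,y)$ satisfies the inequality whenever $y$ survives and is proper on $T(x)$.

For an inequality in the third line of (8), take $T(x)=S$ if $S\subseteq x$. In all other cases of a constraint or a bound, take $T(x)=\emptyset$.

*Scores.* Once (A) holds for an inequality, we define a score $\omega$ on selections of size at most $H$. It is nondecreasing under inclusion and has three properties:

1. $\beta(y)\ge\omega(T)$ whenever $y$ survives and is proper on $T$.
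2. $\omega(T(x))\ge-\alpha(x)$ for every surviving $x$.
3. $\omega(T)\ge\min_{U\in\mathcal F}\omega(U)$ for every flower $\mathcal F$ with kernel $T$ and members of size at most $H$.

Start with $\omega(T)=\max\{-\alpha(x):x\text{ survives},\ T(x)\subseteq T\}$, where the empty maximum is $-\infty$. If a flower violates property 3, discard the colorings that are not generic for it. Then raise the scores of $T$ and its supersets to at least that minimum.

Property 1 is preserved. Indeed, let $y$ be generic and proper on $T$. Since the members have size at most $H$, some member $U$ receives distinct unused colors on $U\setminus T$. So $y$ is proper on $U$, and $\beta(y)\ge\omega(U)$. Each score takes at most $m^N+1$ values, so the process stops within $(m+1)^{2N}$ steps.

Call $U\supseteq I$ a *jump from $I$* if $|U|\le H$ and $\omega(U)>\omega(U')$ whenever $I\subseteq U'\subsetneq U$. There are at most $(N\kappa)^j$ jumps from $I$ that add $j\ge1$ items. Otherwise, more than $\kappa^j$ of them would meet the same groups. Lemma 6(i) would then give a flower of jumps whose kernel contains $I$, contradicting property 3.

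*Derived inequalities.* Suppose the premises have scores. For a surviving $x$, start with $I=\emptyset$. While $|I|\le H/4$ and some premise has a jump $U\subseteq x$ from $I$ that adds at least $K$ items, replace $I$ by $U$. Call the final set $I(x)$, and discard $x$ if $|I(x)|>H/4$.

A set of size $r$ is reached in at most $r/K$ steps, and there are at most $2^r$ choices for the step sizes. So at most $(2k^{1/K}N\kappa)^r$ sets of size $r$ can be reached. The fraction of full selections discarded is therefore at most

$$\sum_{r>H/4}\big(2k^{1/K}N\kappa/m\big)^r\le\sum_{r>H/4}(2K/H^2)^r\le H^{-H/4}.$$

Consider a remaining $x$ and a premise, with data $\alpha'$, $\omega'$ and $T'(x)$. Choose a minimal $U$ between $I(x)$ and $I(x)\cup T'(x)$ with $\omega'(U)\ge-\alpha'(x)$. It is a jump from $I(x)$, so it adds fewer than $K$ items. Property 1 for the premises now gives the following.

> (B) Let $I(x)\subseteq T\subseteq x$. Suppose $y$ survives, is proper on $T$, and gives all of $x\setminus T$ one color that is unused on $T$. Then $(x,y)$ satisfies every premise, and hence the derived inequality.

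We now assign the sets $T(x)$ one at a time. Suppose the unassigned surviving $x$ contain a flower with kernel $T$, where $|T|\le H/2$ and $I(x)\subseteq T$ for all members. Discard the colorings that are not generic for it. Set $T(x^*)=T$ for a member $x^*$ that maximizes $\alpha$.

If a surviving $y$ is proper on $T$, then (B) applies to some member $x$. Hence $\alpha(x^*)+\beta(y)\ge\alpha(x)+\beta(y)\ge0$, as (A) requires.

When no such flower is left, discard the unassigned $x$. Let $\mathcal G$ consist of those with $I(x)=I$. If $\mathcal G$ is nonempty, the set $T$ from Lemma 6(i) has more than $H/2$ items, so

$$|\mathcal G|\le\kappa^{|T\setminus I|}m^{N-|T|}\le m^{N-|I|}(\kappa/m)^{H/4}.$$

Since $\sum_Im^{-|I|}\le2^N$, this discards a fraction at most $2^NH^{-2H}\le H^{-H/4}$ of the full selections. This establishes (A) for the derived inequality.

*The contradiction.* In total we discard a fraction at most $2^{H+2}H^{-H/4}<1$ of the full selections. We use $e^{O(H\log H)}$ flowers, so by Lemma 6(ii) we discard a fraction $e^{-\Omega(H^2)}$ of the colorings.

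Take a surviving $x$ and its set $T(x)$ for the last inequality. At least a fraction $2^{-H/2}$ of all colorings are injective on $T(x)$, so one of them survives. Then (A) gives $-1\ge0$, which is false. ■

## 6 Conclusion

Passing from linear to nonlinear cuts can shorten a cutting-plane proof exponentially, even when the disjunctions involve only one variable. With LMI cuts, a pure cutting-plane derivation matches every tree of Section 4.2, up to polynomial size and an arbitrarily small loss in the bound.

Theorem 3 has two further consequences. First, a superpolynomial lower bound for LMI cuts on CNF formulas would give one for Frege. Second, by a theorem of Bonet, Pitassi and Raz [5], no algorithm finds refutations by LMI cuts in time polynomial in the shortest one, unless Blum integers can be factored by polynomial-size circuits. Rules for selecting these cuts should therefore aim at structured classes of problems.

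Our construction uses LMIs of polynomial order and coefficients of polynomial bit length. We do not know how far either can be reduced, or whether the simulation in Theorem 3(ii) can be made polynomial.
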